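\documentclass[aps,pre,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\def\E{\mathbb{E}}
\def\G{\mathbb{G}}
\def\KL{{\rm KL}}
\def\Var{{\rm Var}}
\def\sgn{{\rm sgn}}
\def\eps{\varepsilon}
\def\T{\mathcal{T}}
\def\one{\mathbf{1}}

\begin{document}

\title{Worst-case learning curves of variational training for restricted Boltzmann machines with binary synapses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Restricted Boltzmann machines with binary synapses can be trained by maximizing a variational bound, evaluated on an equivalent machine with continuous weights and random hidden fields. However, it is not known whether this principle recovers every teacher network, or how much data that takes. Here, we answer both questions for the global maximizer of the objective. We first prove that, at known temperature, the visible distribution determines the binary synapses up to symmetry, for all numbers $N$ and $P$ of visible and hidden neurons. We then fix the temperature and $P\geqslant2$, take $N$ large, and put $r=\lfloor\log_2P\rfloor+1$. Exact recovery of the worst teacher requires of order $N^r$ samples, and the variational principle needs no more. For $M=\alpha N$ samples, from $M=N$ up to this scale, the optimal worst-case Kullback-Leibler error is of order $\alpha^{-2}+M^{-1}$, and the principle attains it. The optimal worst-case fraction of wrong synapses is of order $\alpha^{-1}+M^{-1/r}$. The principle attains this rate for $P=2,3$ but misses it for every $P\geqslant5$, because it can prefer a wrong network that has more room to overfit. When $P$ is not a power of two, its own rate is exactly $\alpha^{-2/r}+M^{-1/r}$. A relabeling step on held-out data restores the optimal rate.
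\end{abstract}

\maketitle

\textit{Introduction.}---
The hidden neurons of an unsupervised network are commonly read as features of the data. This reading is justified only if the data determine the synapses, and if learning finds them. The restricted Boltzmann machine (RBM) with binary synapses is a simple model in which both conditions can be examined. Statistical mechanics has described its learning transitions for randomly drawn teachers, first with one or two hidden neurons~\cite{HT,Barra,Hou} and then with any fixed number~\cite{TTT}. Rigorous asymptotics are also available for continuous weights trained on randomly spiked data~\cite{XKZ}.

A training principle for binary synapses was proposed by Huang~\cite{Huang}. It places a product distribution on the weights, maximizes a bound on the data log-likelihood with the help of an equivalent RBM, and decodes each synapse from the sign of its mean. Simulations with two and three hidden neurons recovered the teacher, also when receptive fields were correlated, and it was suggested that enough data should reveal the true weights. This raises a question that typical-case theory does not address. Does the principle recover \textit{every} teacher, however its receptive fields are correlated, and does it use the data as well as any method could?

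Existing worst-case theory does not settle this question. Algebraic results on identifiability concern generic real parameters~\cite{AMR,MM}, whereas binary weights are far from generic. Prior-mass bounds for variational posteriors~\cite{ZG} charge $\ln2$ for each synapse, and so stop at a prediction error of order $1/\alpha$, where $\alpha$ is the number of samples per visible neuron. The closest work is that of Doss, Wu, Yang and Zhou~\cite{DWYZ}, which extends Ref.~\cite{HK}. For $k$ Gaussians in dimension $N$ and $M=\alpha N$ samples, they found the optimal Wasserstein error $\alpha^{-1/4}+M^{-1/(4k-2)}$ and the optimal squared Hellinger error $1/\alpha$. On the hypercube, moments of logarithmic order are known to identify sparse populations and mixtures of subcubes~\cite{FP,WY,CM}. The RBM is a different mixture: it has $2^P$ components with biases of order $N^{-1/2}$, and the mixing weights are themselves functions of the synapses.

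Here, we determine the optimal worst-case learning curves of this model up to constant factors, for any fixed number $P\geqslant2$ of hidden neurons, and compare the variational principle with them. The principle is optimal for prediction and for exact recovery. For partial recovery it is optimal at the two sizes of teacher that were simulated, but not once $P\geqslant5$. From Ref.~\cite{DWYZ} we borrow the strategy of describing statistical distance by moments and then bounding a local entropy.

\textit{Model.}---
The weight matrix $\xi\in\{\pm1\}^{N\times P}$ has columns $\xi^\mu$, the receptive fields, and rows $\xi_i$. With $f=\ln\cosh$ and $w=\beta/\sqrt N$, the distribution of $\sigma\in\{\pm1\}^N$ is
\begin{equation}
p_\xi(\sigma)=\frac{e^{F_\xi(\sigma)}}{Z(\xi)},\qquad F_\xi(\sigma)=\sum_{\mu=1}^Pf(w\,\xi^\mu\cdot\sigma).
\end{equation}
The student knows $P$ and $\beta>0$, and receives $M=\alpha N$ independent samples $\sigma^a$ from a teacher $\xi$. Nothing is assumed about $\xi$, and the worst teacher may depend on $N$ and $M$.

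Two matrices are \textit{equivalent} if they differ by a permutation and sign changes of the columns. The weight error $\eps(\xi,\eta)$ is the smallest fraction of the $NP$ synapses on which $\xi$ differs from a matrix equivalent to $\eta$. Thus $1-2\eps$ is the mean overlap after the best matching of hidden neurons. The prediction error is the Kullback-Leibler divergence $\KL(p_\xi\|p_\eta)$.

\textit{The variational principle.}---
Let $q_\lambda$ be the product distribution on binary matrices with mean $\lambda\in[-1,1]^{N\times P}$, and let $H(\lambda)$ be its entropy. For a uniform prior, the objective of Ref.~\cite{Huang} is
\begin{equation}\label{LB}
L(\lambda)=\sum_{a=1}^M\ell_\lambda(\sigma^a)+H(\lambda)-NP\ln2.
\end{equation}
It has two versions. The exact lower bound uses $\ell_\lambda=\E_{\zeta\sim q_\lambda}\ln p_\zeta$. The version used for training has $\ell_\lambda=\E_z\ln p_{\lambda,z}$, where the $z_\mu$ are independent standard Gaussians and the equivalent RBM is
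\begin{equation}\label{eq}
p_{\lambda,z}\propto e^{F_{\lambda,z}},\qquad F_{\lambda,z}(\sigma)=\sum_\mu f(w\,\lambda^\mu\cdot\sigma+\beta\Xi_\mu z_\mu),\qquad \Xi_\mu^2=\frac1N\sum_i(1-\lambda_{i\mu}^2).
\end{equation}
We take all averages and partition functions to be exact.

Let $\hat\lambda$ be any global maximizer of either version, and let $\hat\xi=\sgn\,\hat\lambda$, with ties broken arbitrarily. Our proofs use only that $L(\hat\lambda)\geqslant L(\eta)$ for all binary $\eta$. They therefore also cover maximum likelihood over binary weights.

\textit{Results.}---
All proofs are given in the Supplemental Material. We first show that no teacher is ambiguous.

\medskip\noindent\textbf{Theorem 1.} \textit{For all $N$, $P$ and $\beta>0$, two matrices $\xi,\eta\in\{\pm1\}^{N\times P}$ satisfy $p_\xi=p_\eta$ if and only if they are equivalent.}\medskip

Receptive fields may repeat, and the number of synapses may exceed the number $2^N$ of visible states. In the rest of the paper $P\geqslant2$ and $\beta$ are fixed, and $N\geqslant N_0(P,\beta)$. The letters $c$ and $C$ denote positive constants that depend only on $(P,\beta)$ and may change from line to line. The symbol $\asymp$ means equality up to such constants. We put
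\begin{equation}
r=\lfloor\log_2P\rfloor+1.
\end{equation}

\noindent\textbf{Theorem 2.} \textit{For every teacher and every $M\geqslant N$, the variational estimate satisfies}
\begin{equation}
\E\,\KL(p_\xi\|p_{\hat\xi})\leqslant C(\alpha^{-2}+M^{-1}),\qquad
\E\,\eps(\xi,\hat\xi)\leqslant C(\alpha^{-2/r}+M^{-1/r}),\qquad
\Pr[\eps(\xi,\hat\xi)>0]\leqslant Ce^{-cM/N^r}.
\end{equation}

The random fields in Eq.~(\ref{eq}) play a definite role in the proof. The data distribution is symmetric under $\sigma\to-\sigma$, while the fields break this symmetry by an amount that grows with the uncertainty of the synapses. The resulting loss of likelihood keeps $\hat\lambda$ close to a binary matrix. We next compare with all learning rules, whose outputs we denote by $\tilde p$ (any distribution) and $\tilde\xi$ (any binary matrix).

\medskip\noindent\textbf{Theorem 3.} \textit{For $N\leqslant M\leqslant cN^r$,}
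\begin{equation}
\inf_{\tilde p}\max_\xi\E\,\KL(p_\xi\|\tilde p)\asymp\alpha^{-2}+M^{-1},\qquad
\inf_{\tilde\xi}\max_\xi\E\,\eps(\xi,\tilde\xi)\asymp\alpha^{-1}+M^{-1/r}.
\end{equation}
\textit{In the same range, every rule fails to recover some teacher exactly with probability at least $1/3$.}\medskip

Exact recovery therefore takes $M\asymp N^r$ samples, with no logarithmic factor. Each doubling of the hidden layer costs one more power of $N$.

The two terms in the weight error come from different teachers. The term $\alpha^{-1}$ comes from two receptive fields that differ on a fraction of order $1/\alpha$ of the sites. The term $M^{-1/r}$ comes from $2^{r-1}$ receptive fields, obtained from one pattern by flipping an even number of $r$ small blocks. They are hard to distinguish from those obtained by flipping an odd number. For example, at the size used for handwritten digits in Ref.~\cite{Huang} ($N=784$, $P=100$, $\beta=1$), there are two inequivalent networks, differing in $64$ synapses, that $10^{12}$ samples cannot distinguish with error probability below $1/3$.

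For $P=2,3$ we have $r=2$, and the weight errors in Theorems 2 and 3 agree. For $P\geqslant5$ there is a real gap.

\medskip\noindent\textbf{Theorem 4.} \textit{Let $P\geqslant5$, $s=\lceil\log_2P\rceil$ and $CN\leqslant M\leqslant cN^2$. There is a teacher for which, with probability at least $1/2$, every global maximizer has $\eps(\xi,\hat\xi)\geqslant c\,\alpha^{-2/s}$. Consequently, for every $P$ that is not a power of two and all $N\leqslant M\leqslant cN^r$,}
\begin{equation}\label{sharp}
\max_\xi\E\,\eps(\xi,\hat\xi)\asymp\alpha^{-2/r}+M^{-1/r}.
\end{equation}

The teacher in Theorem 4 consists of the even family and one extra neuron that nearly coincides with a member of the odd family. A student who adopts the odd family loses very little likelihood, and now owns two almost identical neurons. Synapses can be exchanged between these two so as to fit the sampling noise. The gain exceeds the loss, and the wrong family is selected.

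This failure can be repaired. Group the visible neurons according to their rows in $\hat\xi$. Apart from a fraction of order $\alpha^{-1}+M^{-1/2}$ of the sites, neurons in one group also share a row in the teacher. It remains to choose the right row for each group, and the number of possible choices does not grow with $N$. Making this choice by moment tests on held-out data attains the optimal weight error of Theorem 3. Table~\ref{tab} collects the exponents.

\begin{table}[h]
\caption{Worst-case orders of magnitude. The last three lines refer to $N\to\infty$ at fixed $\alpha\geqslant1$.}\label{tab}
\begin{ruledtabular}
\begin{tabular}{lccccc}
Hidden neurons $P$&$2,3$&$4$&$5$--$7$&$8$&$9$--$15$\\ \hline
Samples for exact recovery, optimal and variational&$N^2$&$N^3$&$N^3$&$N^4$&$N^4$\\
Prediction error, optimal and variational&$\alpha^{-2}$&$\alpha^{-2}$&$\alpha^{-2}$&$\alpha^{-2}$&$\alpha^{-2}$\\
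Weight error, optimal&$\alpha^{-1}$&$\alpha^{-1}$&$\alpha^{-1}$&$\alpha^{-1}$&$\alpha^{-1}$\\
Weight error, variational&$\alpha^{-1}$&$\alpha^{-1}$ to $\alpha^{-2/3}$&$\alpha^{-2/3}$&$\alpha^{-2/3}$ to $\alpha^{-1/2}$&$\alpha^{-1/2}$
\end{tabular}
\end{ruledtabular}
\end{table}

\textit{Conclusion.}---
For a fixed hidden layer of at least two neurons, the global maximizer of the variational objective recovers every binary teacher from the smallest possible order of data. Passing to the equivalent RBM costs nothing in this order. However, optimal prediction does not guarantee optimal features. With five or more hidden neurons the objective can favor the wrong receptive fields, while with two or three it is optimal on both counts.

Several questions remain open. When $P\geqslant4$ is a power of two, we have only bracketed the weight error of the variational principle. Our constants are not uniform in $P$. Finally, the upper bounds are statistical: they do not show that gradient ascent, with a message passing estimate of the partition function, reaches a global maximizer.

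\appendix
\setcounter{equation}{0}
\section*{Supplemental Material}

We write $U$ for the uniform distribution on $\{\pm1\}^N$, $\|\cdot\|_k$ for the norm of $L^k(U)$, and $\E_\xi$ for the average under $p_\xi$. The symbols $|\cdot|$ and $|\cdot|_1$ denote entrywise Euclidean and $\ell^1$ norms. For a set $S$ of sites, $\sigma_S=\prod_{i\in S}\sigma_i$. We use that $0\leqslant f(x)\leqslant|x|$, $|f'|\leqslant1$, $0\leqslant f''\leqslant1$, and that every higher derivative of $f$ is bounded.

A sample from $p_\xi$ can be generated in two steps. First draw a hidden state $\tau\in\{\pm1\}^P$ from $\pi_\xi$, and then draw the $\sigma_i$ independently, where
\begin{equation}\label{hidden}
\pi_\xi(\tau)\propto\prod_i\cosh(w\,\xi_i\cdot\tau),\qquad\E[\sigma_i|\tau]=\tanh(w\,\xi_i\cdot\tau).
\end{equation}

\section{Fourier expansion of the energy and identifiability}

Integrating the classical formula $\tanh x=\int_0^\infty\sin(xy)/\sinh(\pi y/2)\,dy$ gives
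\[
f(x)=\int_0^\infty(1-\cos xy)K(y)\,dy,\qquad K(y)=\frac1{y\sinh(\pi y/2)}.
\]
The coefficient of $\sigma_S$ in $f(w\sum_i\sigma_i)$ vanishes for odd $|S|$. For even $|S|=k$ with $2\leqslant k\leqslant N$, it is
\begin{equation}\label{bk}
b_k=(-1)^{k/2+1}\int_0^\infty\sin^k(wy)\cos^{N-k}(wy)K(y)\,dy.
\end{equation}
We claim that this integral is positive. This is clear for even $N$. For odd $N$, put $G(x)=\int_0^xu^k(1-u^2)^{(N-k-1)/2}du$. Integration by parts turns the integral into
\[
w^{-1}\int_0^\infty G(\sin wy)\,[-K'(y)]\,dy.
\]
There is no boundary term, since $G(\sin wy)=O(y^3)$ and $K=O(y^{-2})$ at zero. The function $G(\sin wy)$ is positive on the first half of each period and changes sign under a shift by half a period. The function $K$ is a product of positive, decreasing, strictly convex functions, so $-K'$ is strictly decreasing. Every period thus contributes a positive amount, which proves the claim.

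For fixed even $k$, dominated convergence gives $N^{k/2}|b_k|\to\beta^k\int_0^\infty y^ke^{-\beta^2y^2/2}K(y)\,dy>0$. Hence
\begin{equation}\label{bklow}
b_k^2\geqslant cN^{-k}\qquad\text{for even }k\text{ with }2\leqslant k\leqslant4^P.
\end{equation}
For two binary networks, even with different numbers of columns,
\begin{equation}\label{four}
F_\eta-F_\xi={\rm const}+\sum_{S\neq\emptyset,\ |S|\ {\rm even}}b_{|S|}\,\nu(S)\,\sigma_S,\qquad
\nu(S)=\sum_\mu\prod_{i\in S}\eta_i^\mu-\sum_\mu\prod_{i\in S}\xi_i^\mu\in\mathbb Z.
\end{equation}

To prove Theorem 1, suppose that $p_\xi=p_\eta$ and that both matrices have $P$ columns. Then $\nu(S)=0$ for all even $S$, including the empty set. Let $m(x)$ be the number of columns of $\eta$ equal to $\pm x$, minus the same number for $\xi$. The function $m$ is even, and $\sum_xm(x)x_S=2\nu(S)$ for even $S$. All its Fourier coefficients vanish, so $m=0$ and the matrices are equivalent. The converse is immediate.

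\section{Statistical distance between two networks}\label{geom}

Let $F$ be a convex combination of energies $F_\xi$, or $F_{\lambda,z}$ with all $|z_\mu|\leqslant1$, and let $p\propto e^F$. We have $F\geqslant0$, and $\|e^F\|_2\leqslant C$ by the inequalities of H\"older and Hoeffding. Thus $p/U\geqslant c$ and $\|p/U\|_2\leqslant C$. For every function $g$, it follows that
\begin{equation}\label{tame}
\Var_p\,g\geqslant c\,\Var_U\,g,\qquad c\|g\|_2^2\leqslant\E_p\,g^2\leqslant C\|g\|_4^2.
\end{equation}
Applying the last bound to powers of $x\cdot\sigma$ shows that $x\cdot\sigma$ has sub-Gaussian norm at most $C|x|$ under $p$.

If $p\propto e^F$ and $p'\propto e^{F+D}$ are two such distributions, put $\Lambda(y)=\ln\E_pe^{yD}$. Then $\Lambda''(y)$ is the variance of $D$ under the distribution proportional to $e^{F+yD}$, and so
\begin{equation}\label{cum}
c\,\Var_UD\leqslant\Lambda''(y)\leqslant C\|D\|_4^2\quad(0\leqslant y\leqslant1),\qquad\KL(p\|p')=\int_0^1(1-y)\Lambda''(y)\,dy.
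\end{equation}

We also need a known fact about sparse functions~\cite{FP,WY}, whose short proof we recall.

\medskip\noindent\textbf{Lemma 1.} \textit{A real function on a hypercube that has at most $2P$ nonzero values, and is orthogonal to all polynomials of degree at most $r$, is zero.}

\textit{Proof.} Suppose the support is nonempty. Choose a coordinate that is not constant on it, and fix that coordinate at its less frequent value. This at least halves the support. After at most $\lfloor\log_22P\rfloor=r$ such steps, exactly one point remains. The indicator of the resulting subcube has degree at most $r$ and is not orthogonal to the function. $\square$

\medskip\noindent\textbf{Lemma 2.} \textit{For $\xi,\eta\in\{\pm1\}^{N\times P}$, put $D=F_\eta-F_\xi$ and $d=d(\xi,\eta)=\|D\|_2$.}

(a) \textit{We have $\|D\|_4\leqslant Cd$. Both $\KL(p_\xi\|p_\eta)$ and the squared Hellinger distance are $\asymp d^2$. Moreover, $\ln\E_\xi e^{y(D-\E_\xi D)}\leqslant Cy^2d^2$ for $0\leqslant y\leqslant1$.}

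(b) \textit{$d^2\geqslant c\,\eps(\xi,\eta)^r$.}

(c) \textit{$d^2\geqslant cN^{-2}\,\#\{i<j:\xi_i\cdot\xi_j\neq\eta_i\cdot\eta_j\}$.}

(d) \textit{There is a map $\psi$ of $\{\pm1\}^P$ to itself with $\eta_i=\psi(\xi_i)$ for all but $CNd$ sites. For each $\xi$ and $\delta\geqslant0$, at most $Ce^{CN\delta}$ matrices $\eta$ have $d(\xi,\eta)\leqslant\delta$.}

\textit{Proof.} (a) Divide the sites into at most $4^P$ \textit{cells} according to the value of $(\xi_i,\eta_i)$. Let cell $t$ contain a fraction $\rho_t$ of the sites. For a set $T$ of cells, let $\nu(T)$ be the common value of $\nu(S)$ over the sets $S$ with exactly one site in each cell of $T$ and no others. Define
\[
\Gamma=\max\Big\{\prod_{t\in T}\rho_t:\ |T|\text{ even},\ \nu(T)\neq0\Big\},
\]
with $\Gamma=0$ if there is no such $T$. There are $N^{|T|}\prod_{t\in T}\rho_t$ sets $S$ associated with $T$. Parseval's identity and Eqs.~(\ref{bklow}) and (\ref{four}) therefore give $d^2\geqslant c\Gamma$.

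For the reverse bound put $Y_t=w\sum_{i\in t}\sigma_i$, and expand $f(\sum_tx_tY_t)=\sum_Tx_TA_T$ as a function of the signs $x_t$. The coefficient $A_T$ vanishes for odd $|T|$. For nonempty $T$ it is an averaged finite difference of order $|T|$, so
\[
|A_T|\leqslant\sup|f^{(|T|)}|\prod_{t\in T}|Y_t|.
\]
Now $D=\sum_T\nu(T)A_T$ with $\nu(\emptyset)=0$. Under $U$ the $Y_t$ are independent, and $\|Y_t\|_4\leqslant C\sqrt{\rho_t}$. Hence $\|D\|_4^2\leqslant C\Gamma\leqslant Cd^2$.

Since $\E_UD=0$, Eq.~(\ref{cum}) now gives $\Lambda''\asymp d^2$ on $[0,1]$. This proves the claims on the divergence and on exponential moments. Also $-\ln\sum_\sigma\sqrt{p_\xi p_\eta}=\Lambda(1)/2-\Lambda(1/2)\asymp d^2$. As $d\leqslant C$, the Hellinger claim follows.

(b) Let $0<\epsilon\leqslant\eps(\xi,\eta)$. Choose a largest cell $t_0$, and change the signs of columns so that both matrices equal $+1$ on it. Call a cell \textit{large} if $\rho_t\geqslant4^{-P}\epsilon$. The cell $t_0$ is large, and the cells that are not large contain a fraction less than $\epsilon$ of the sites.

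Let $\T$ be the set of large cells other than $t_0$. Restricted to $\T$, the columns of $\xi$ and $\eta$ form two multisets of $P$ points of $\{\pm1\}^\T$. These multisets differ, since otherwise a permutation of columns would give $\eps(\xi,\eta)<\epsilon$. By Lemma 1, $\nu(T)\neq0$ for some $T\subset\T$ with $|T|\leqslant r$. If $|T|$ is odd we adjoin $t_0$, which does not change $\nu$. Thus $\Gamma\geqslant c\epsilon^r$, and we take $\epsilon=\eps(\xi,\eta)$.

(c) Keep only the terms with $|S|=2$ in Parseval's identity.

(d) Consider the $n$ sites on which $\xi$ has a given row. Let $\psi$ send this row to the most frequent row of $\eta$ on those sites, and let $k$ of them carry a different row of $\eta$. Pairing these exceptional sites with the others gives at least $2^{-P}kn$ pairs with $\xi_i\cdot\xi_j=P>\eta_i\cdot\eta_j$. If $d\leqslant\delta$, part (c) yields $kn\leqslant h^2$ with $h=CN\delta$. In particular $k\leqslant h$, which proves the first claim.

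For $k\geqslant1$ the same inequality gives $\binom nk\leqslant(h^2/k)^k/k!\leqslant(h^k/k!)^2$. Given $\psi$, the number of choices of $\eta$ on these $n$ sites is therefore at most
\[
\sum_{k\geqslant0}2^{Pk}(h^k/k!)^2\leqslant\exp(2^{1+P/2}h).
\]
We multiply over the at most $2^P$ distinct rows of $\xi$ and sum over the boundedly many maps $\psi$. $\square$

\section{A uniform bound on the variational objective}

In this section $\eta$ is any binary matrix with $\eta_i^\mu\lambda_{i\mu}\geqslant0$ for all $(i,\mu)$, and $d=d(\xi,\eta)$. We put $\Delta=\sum_\mu\Xi_\mu^2$ and note that
\begin{equation}\label{round}
|\lambda^\mu-\eta^\mu|^2\leqslant|\lambda^\mu-\eta^\mu|_1\leqslant N\Xi_\mu^2.
\end{equation}
We first bound the expected loss per sample, $R(\lambda)=\E_\xi[\ln p_\xi-\ell_\lambda]$.

\medskip\noindent\textbf{Lemma 3.} \textit{For both versions of the objective, $R(\lambda)\geqslant c(\Delta+d^2)$.}

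\textit{Proof.} For the exact bound, Lemma 2(a) gives $R\geqslant c\,\E_\zeta\|F_\zeta-F_\xi\|_2^2$ with $\zeta\sim q_\lambda$. The coefficient of $\sigma_i\sigma_j$ in $F_\zeta-F_\xi$ has variance
\[
b_2^2\sum_\mu(1-\lambda_{i\mu}^2\lambda_{j\mu}^2)\geqslant b_2^2\sum_\mu(1-\lambda_{i\mu}^2).
\]
Summing over pairs gives $R\geqslant c\Delta$. Since $f$ is Lipschitz, $\E_\zeta\|F_\zeta-F_\eta\|_2^2\leqslant Pw^2\,\E_\zeta|\zeta-\eta|^2\leqslant C\Delta$. The triangle inequality then gives $d^2\leqslant CR$.

For the equivalent RBM, $R=\E_z\KL(p_\xi\|p_{\lambda,z})$. Let $\E'$ be the average over $z$ conditioned on $|z_\mu|\leqslant1$ for all $\mu$. By Eq.~(\ref{cum}),
\begin{equation}\label{Rvar}
R\geqslant c\,\E'\,\Var_U(F_{\lambda,z}-F_\xi).
\end{equation}
The variance is at least the squared norm of the part that is odd in $\sigma$. Since $F_\xi$ is even, this part is
\[
\sum_\mu\tanh^{-1}\big[\tanh(X_\mu)\tanh(\beta\Xi_\mu z_\mu)\big],\qquad X_\mu=w\,\lambda^\mu\cdot\sigma.
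\]
The $\mu$-th term is odd in $z_\mu$, so cross terms vanish under $\E'$. We have $\E'\tanh^2(\beta\Xi_\mu z_\mu)\geqslant c\,\Xi_\mu^2$. Furthermore, $\E_UX_\mu^2=\beta^2(1-\Xi_\mu^2)$ and $\E_UX_\mu^4\leqslant3(\E_UX_\mu^2)^2$, so the Paley-Zygmund inequality gives $\E_U\tanh^2X_\mu\geqslant c(1-\Xi_\mu^2)$. Using $|\tanh^{-1}x|\geqslant|x|$, we obtain
\begin{equation}\label{Rodd}
R\geqslant c\sum_\mu\min(\Xi_\mu^2,1-\Xi_\mu^2).
\end{equation}

Let $\eta'$ be $\eta$ with every column having $\Xi_\mu^2>1/2$ deleted, and suppose that all $|z_\mu|\leqslant1$. For a retained column, the $\mu$-th term of $F_{\lambda,z}$ is within $2\beta\Xi_\mu$ of $f(w\eta^\mu\cdot\sigma)$ in $L^2(U)$, by Eq.~(\ref{round}). For a deleted column, it is within $\beta(1-\Xi_\mu^2)^{1/2}$ of a constant. Equations (\ref{Rvar}) and (\ref{Rodd}) thus imply
\[
\Var_U(F_{\eta'}-F_\xi)\leqslant CR.
\]
If no column was deleted, this reads $d^2\leqslant CR$, and Eq.~(\ref{Rodd}) reads $\Delta\leqslant CR$. Otherwise, take a largest cell of $(\xi,\eta)$. It contains at least $cN^2$ pairs of sites, and each has $\eta_i'\cdot\eta_j'<P=\xi_i\cdot\xi_j$. Equations (\ref{bklow}) and (\ref{four}) then give $R\geqslant c$. This suffices, because $\Delta+d^2\leqslant C$. $\square$

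\medskip\noindent\textbf{Lemma 4.} \textit{Let $M\geqslant N$ and $x\geqslant1$. Let $\Pi$ be a positive probability distribution on binary matrices, which may depend on $\xi$ but not on the data. With probability at least $1-Ce^{-x}$, simultaneously for all $\lambda$ and $\eta=\sgn\,\lambda$,}
\begin{equation}\label{master}
L(\lambda)-L(\xi)\leqslant-cM(\Delta+d^2)+C\Big[\ln\frac1{\Pi(\eta)}+x+Ne^{-c\alpha}\Big].
\end{equation}

\textit{Proof.} Write $\G(g)=\sum_a[g(\sigma^a)-\E_\xi g]$. Let $\bar F_\lambda$ be $\E_\zeta F_\zeta$ or $\E_zF_{\lambda,z}$, according to the version. It differs from $\ell_\lambda$ by a quantity independent of $\sigma$, and $\bar F_\eta=F_\eta$. Thus
\begin{equation}\label{decomp}
L(\lambda)-L(\xi)=-MR(\lambda)+H(\lambda)+\G(F_\eta-F_\xi)+\G(\bar F_\lambda-\bar F_\eta).
\end{equation}
Put $x_\eta=x+\ln[1/\Pi(\eta)]$, and let $\kappa\in(0,1)$ be chosen below. Constants that depend on $\kappa$ carry a subscript.

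First, by the Gibbs inequality, a spin with mean $m$ has entropy at most $\ln(2\cosh\kappa\alpha)-\kappa\alpha|m|\leqslant\kappa\alpha(1-|m|)+e^{-2\kappa\alpha}$. Hence
\begin{equation}\label{t1}
H(\lambda)\leqslant\kappa M\Delta+NPe^{-2\kappa\alpha}.
\end{equation}

Second, Lemma 2(a) with $y=\kappa$, Markov's inequality and a union bound show that, with probability at least $1-e^{-x}$,
\begin{equation}\label{t2}
\G(F_\eta-F_\xi)\leqslant C\kappa Md^2+x_\eta/\kappa\qquad\text{for all }\eta.
\end{equation}

For the last term of Eq.~(\ref{decomp}), observe that in both versions
\[
\big|\partial\bar F_\lambda/\partial\lambda_{i\mu}-w\sigma_ia_\mu\big|\leqslant2w^2,
\]
where $a_\mu\in[-1,1]$ is the average of $f'$ over the input of neuron $\mu$, and does not depend on $i$. For the exact bound, the derivative is half the difference between the conditional averages given $\zeta_i^\mu=\pm1$, and the mean value theorem applies. For the equivalent RBM, Gaussian integration by parts gives the correction $-w^2\lambda_{i\mu}\E_zf''$. Integrating along a segment, we find
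\[
|\bar F_\lambda-\bar F_{\lambda'}|\leqslant\sum_\mu|w(\lambda^\mu-\lambda'^\mu)\cdot\sigma|+2w^2|\lambda-\lambda'|_1.
\]
The right side has sub-Gaussian norm at most $C|\lambda-\lambda'|/\sqrt N$ under $p_\xi$. By independence of the samples, $\G(\bar F_\lambda-\bar F_{\lambda'})$ has sub-Gaussian norm at most $C\sqrt\alpha\,|\lambda-\lambda'|$.

We now use Talagrand's comparison inequality (Theorems 8.5.5 and 8.6.1 of Ref.~\cite{Ver}). Suppose that a centered process on $A\subset\mathbb R^n$ has increments $X_u-X_v$ of sub-Gaussian norm at most $B|u-v|$. Then, with probability at least $1-2e^{-y}$,
\[
\sup_{u,v\in A}|X_u-X_v|\leqslant CB\Big(\E\sup_{u\in A}g\cdot u+\sqrt y\,{\rm diam}A\Big),
\]
where $g$ is a standard Gaussian vector.

Fix $\eta$ and an integer $j\geqslant1$. Let $A$ be the set of differences $u=\lambda-\eta$, where $\lambda$ has sign $\eta$ and $M\Delta\leqslant j$. This set contains $0$. Its elements have entries in $[-1,1]$ and satisfy $|u|_1\leqslant j/\alpha$. Therefore ${\rm diam}A\leqslant2\sqrt{j/\alpha}$, and
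\[
\E\sup_{u\in A}g\cdot u\leqslant\kappa\sqrt\alpha\,\frac j\alpha+NP\,\E(|g_1|-\kappa\sqrt\alpha)_+\leqslant\frac{\kappa j}{\sqrt\alpha}+NPe^{-\kappa^2\alpha/2}.
\]
We apply the comparison inequality with $y=x_\eta+\kappa^2j$, and use $\sqrt{jy}\leqslant2\kappa j+x_\eta/\kappa$. The failure probabilities, summed over $\eta$ and $j$, total at most $C_\kappa e^{-x}$. Outside this event, the choice $j=\lfloor M\Delta\rfloor+1$ gives
\begin{equation}\label{t3}
\G(\bar F_\lambda-\bar F_\eta)\leqslant C\kappa M\Delta+C_\kappa(x_\eta+Ne^{-c_\kappa\alpha})\qquad\text{for all }\lambda.
\end{equation}
Inserting Lemma 3 and Eqs.~(\ref{t1})--(\ref{t3}) into Eq.~(\ref{decomp}), and taking $\kappa$ small, proves the lemma. $\square$\medskip

To prove Theorem 2, choose $\Pi(\eta)\propto e^{-C_1Nd(\xi,\eta)}$. For $C_1$ large, Lemma 2(d) bounds the normalizing sum by a constant, so $\ln[1/\Pi(\eta)]\leqslant C(1+Nd)$. Since $L(\hat\lambda)\geqslant L(\xi)$, Eq.~(\ref{master}) gives $Md^2\leqslant C(Nd+x+N/\alpha)$. Thus
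\begin{equation}\label{tail}
\Pr\big[d(\xi,\hat\xi)^2>C(\alpha^{-2}+x/M)\big]\leqslant Ce^{-x}\qquad(x\geqslant1).
\end{equation}
Integration gives $\E d^2\leqslant C(\alpha^{-2}+M^{-1})$. The first two claims follow from Lemma 2(a,b) and Jensen's inequality.

If $\eps>0$, then $\eps\geqslant1/(NP)$ and so $d^2\geqslant cN^{-r}$. For $M\geqslant CN^r\geqslant N^2$ we have $\alpha^{-2}\leqslant1/M$, and Eq.~(\ref{tail}) with $x=cM/N^r$ gives the third claim. For smaller $M$ that claim holds by enlarging $C$.

\section{Lower bounds for arbitrary learning rules}\label{lower}

We use the inequalities of Le Cam, Pinsker and Fano~\cite{Tsy}. Suppose that the laws of the whole data set under $m$ teachers have pairwise divergences at most $I$. Then any test errs, for some teacher, with probability at least $(1-\sqrt{I/2})/2$ if $m=2$, and at least $1-(I+\ln2)/\ln m$ in general. Both $\eps$ and the Hellinger distance satisfy the triangle inequality, and the divergence dominates the squared Hellinger distance. By Lemma 2(a), it suffices to find teachers that are hard to test and are separated in $\eps$ and in $d$.

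\textit{Even and odd families.} Take disjoint blocks $B_1,\dots,B_r$ of $n$ sites each, with $1\leqslant n\leqslant N/(2r)$. For $A\subset\{1,\dots,r\}$, let $v_A$ equal $-1$ on $\bigcup_{j\in A}B_j$ and $+1$ elsewhere. Let $\xi$ have the columns $v_A$ with $|A|$ even, and $\eta$ those with $|A|$ odd. Pad both to $P\geqslant2^{r-1}$ columns with copies of $v_\emptyset$. The difference of the energies is a finite difference of order $r$, so
\begin{equation}\label{trade}
|F_\eta-F_\xi|\leqslant2^r\sup|f^{(r)}|\prod_{j=1}^r\Big|w\sum_{i\in B_j}\sigma_i\Big|,\qquad d^2\leqslant C(n/N)^r.
\end{equation}
Every odd $v_A$ differs on at least $n$ sites from every even $v_{A'}$ and from its negative. Hence $\eps\geqslant n/(NP)$, and $d^2\geqslant c(n/N)^r$ by Lemma 2(b).

Take $n=\lfloor c_0NM^{-1/r}\rfloor$, which is at least $1$ when $M\leqslant(c_0N)^r$. Then $I\leqslant Cc_0^r\leqslant2/9$ for small $c_0$, and every test errs with probability at least $1/3$. This proves the lower bounds $cM^{-1/r}$ and $cM^{-1}$, and the last claim of Theorem 3.

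For the numerical example in the main text, take $n=1$, $r=7$ and $w=1/28$. Since $\sup|f^{(7)}|\leqslant\int_0^\infty y^7K(y)\,dy<62$, Eq.~(\ref{trade}) gives $|F_\eta-F_\xi|<62/14^7$. By the identity in Eq.~(\ref{cum}), the divergence per sample is at most half the square of this number, which is below $2\times10^{-13}$. Thus $I<2/9$ for $M=10^{12}$.

\textit{Two similar receptive fields.} Take a set $J$ of $n=\lfloor c_0N/\alpha\rfloor$ sites. For $\theta\in\{\pm1\}^J$, let the first two columns of the teacher equal $\theta$ and $-\theta$ on $J$, and let all other entries be $+1$. Define
\begin{equation}\label{g}
g(x,y)=f(x+y)+f(x-y)-2f(x),\qquad0\leqslant g(x,y)\leqslant y^2.
\end{equation}
The energy depends on $\theta$ only through $g(w\sum_{i\notin J}\sigma_i,\,w\sum_{i\in J}\theta_i\sigma_i)$. Any two of these teachers therefore have $d\leqslant Cn/N$, and $I\leqslant CM(n/N)^2\leqslant Cc_0n$.

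By Hoeffding's inequality and a greedy choice, there are at least $e^{n/8}/2$ vectors $\theta$ with pairwise $|\theta\cdot\theta'|\leqslant n/2$. For any two of them, the products $\xi_i\cdot\xi_j=2\theta_i\theta_j+P-2$ differ on at least $3n^2/16$ pairs in $J$. Lemma 2(c) gives $d\geqslant cn/N$. These products are invariant under equivalence, and changing one row alters at most $n$ of them, so also $\eps\geqslant cn/N$.

If $c_0$ is small and $n$ exceeds a large constant, Fano's inequality gives the lower bounds $c\alpha^{-1}$ and $c\alpha^{-2}$. Otherwise $\alpha\geqslant cN$. Then $\alpha^{-2}\leqslant C/M$ and $\alpha^{-1}\leqslant CM^{-1/r}$, and the first construction suffices. This proves all the lower bounds of Theorem 3.

\section{Overfitting by the variational principle}

We prove Theorem 4. Here $s\geqslant3$ and $P\geqslant2^{s-1}+1$. Put $n_0=N/\alpha$. The condition $CN\leqslant M\leqslant cN^2$ allows us to take both $\alpha$ and $n_0$ larger than any given constant. For small constants $\delta$ and $\gamma$, fixed below, let
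\[
n=\lfloor N(\delta/\alpha)^{2/s}\rfloor,\qquad n_1=\lfloor\delta n_0\rfloor,\qquad n_2=\lfloor\gamma n_1\rfloor.
\]
Choose disjoint blocks $B_1,\dots,B_s$ of size $n$, and two further disjoint sets $J_1$ and $J_2$ of sizes $n_1$ and $n_2$. Put $J=J_1\cup J_2$. The remaining sites form a block $B_0$ of size at least $N/2\geqslant n$. In this section $c$ and $C$ do not depend on $\delta$ or $\gamma$.

Define $v_A$ for $A\subset\{1,\dots,s\}$ as in Appendix~\ref{lower}. The teacher $\xi$ has the columns $v_A$ with $|A|$ even, and one \textit{special} column, which is $v_{\{1\}}$ with its entries on $J$ changed to $-1$. It is padded with copies of $v_\emptyset$.

\textit{Networks near the teacher gain little.} Suppose that $\eta$ differs from $\xi$ in $k\leqslant n/2$ rows, and let $i$ be one of them. We claim that $(\eta_i-\xi_i)\cdot\xi_{B_j}\neq0$ for some $0\leqslant j\leqslant s$, where $\xi_{B_j}$ is the teacher's row on $B_j$.

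If $i\in B_j$, that block works. If $i\in J$, then $\xi_i$ has a single $-1$, in the special column. Suppose that all the products vanish. The one for $j=0$ forces $\eta_i$ to have a single $-1$, say in column $\mu$. The others force $\xi^\mu$ to agree with $v_{\{1\}}$ on every block. Only the special column does so. Hence $\eta_i=\xi_i$, a contradiction.

At least $n/2$ rows in each block are unchanged, so Lemma 2(c) gives $Md^2\geqslant ck\alpha n/N$. Apply Lemma 4 with $\Pi(\eta)\propto e^{-\vartheta k}$, where $k$ is the number of changed rows and $\vartheta$ is a small multiple of $\alpha n/N$. Then $\ln[1/\Pi(\eta)]\leqslant\vartheta k+2^PNe^{-\vartheta}$, and the term $\vartheta k$ is absorbed by $Md^2$. Since $L$ is invariant under equivalence, we conclude that with probability at least $0.9$,
\begin{equation}\label{near}
L(\lambda)-L(\xi)\leqslant C+Cn_0\,\alpha\exp\big(-c\,\delta^{2/s}\alpha^{1-2/s}\big)\quad\text{whenever }\eps(\xi,\sgn\,\lambda)\leqslant\frac n{2NP}.
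\end{equation}
As $s\geqslant3$, the right side is an arbitrarily small multiple of $n_0$ when $\alpha$ and $n_0$ are large.

\textit{A wrong network gains more.} For $\theta\in\{\pm1\}^J$, let $\eta(\theta)$ have the columns $v_A$ with $|A|$ odd and $A\neq\{1\}$. Add two copies of $v_{\{1\}}$, with their entries on $J$ replaced by $\theta$ and $-\theta$, and use the same padding as in $\xi$.

The network $\eta(\one)$ is the teacher with the even family replaced by the odd one. Equation (\ref{trade}), with $s$ in place of $r$, gives $d(\xi,\eta(\one))\leqslant C\delta/\alpha$. Put $X=w\sum_{i\notin J}(v_{\{1\}})_i\sigma_i$. The energy of $\eta(\theta)$ depends on $\theta$ only through $g(X,w\sum_{i\in J}\theta_i\sigma_i)$. By Eq.~(\ref{g}), $d(\xi,\eta(\theta))\leqslant C\delta/\alpha$ for every $\theta$. Lemma 2(a) then gives
\begin{equation}\label{gain}
L(\eta(\theta))-L(\xi)\geqslant\G(F_{\eta(\theta)}-F_\xi)-C\delta^2n_0.
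\end{equation}

Set $\theta_i=1$ on $J_1$, and define
\[
Y=w\sum_{i\in J_1}\sigma_i,\qquad y_\theta=w\sum_{i\in J_2}\theta_i\sigma_i,\qquad h=\tanh(X+Y)-\tanh(X-Y).
\]
A Taylor expansion of $g(X,Y+y_\theta)$ in $y_\theta$ gives
\[
F_{\eta(\theta)}-F_\xi=D_0+h\,y_\theta+Q_\theta,\qquad0\leqslant Q_\theta\leqslant y_\theta^2,
\]
where $D_0$ does not depend on $\theta$ and $\|D_0\|_4\leqslant C/\alpha$. We bound the three contributions in turn. Each bound holds with probability at least $0.9$.

First, Eq.~(\ref{tame}) and Chebyshev's inequality give $|\G(D_0)|\leqslant C\sqrt M/\alpha=C\sqrt{n_0}$.

Second, $Q_\theta$ has sub-exponential norm at most $Cn_2/N$. Since $n_2\leqslant M$, Bernstein's inequality and a union bound over the $2^{n_2}$ choices of $\theta$ give
\[
\max_\theta|\G(Q_\theta)|\leqslant C\frac{n_2}N\sqrt{Mn_2}=Cn_2\sqrt{n_2/n_0}.
\]

Third, put $W_i=\G(h\sigma_i)$ for $i\in J_2$ and choose $\theta_i=\sgn\,W_i$, so that $\G(hy_\theta)=w\sum_i|W_i|$. Let $V=\sum_ah(\sigma^a)^2$. We always have $|h|\leqslant2|Y|$, and $|h|\geqslant c|Y|$ when $|X|,|Y|\leqslant2\beta$. Under $U$ the variables $X$ and $Y$ are independent, with $\Pr(|X|\leqslant2\beta)\geqslant3/4$ and $\E[Y^2;|Y|\leqslant2\beta]\geqslant\E Y^2/4$. By Eq.~(\ref{tame}), it follows that $\E_\xi h^2\geqslant cn_1/N$ and $\E_\xi h^4\leqslant C(n_1/N)^2$. Hence $V\geqslant cMn_1/N$, except with probability $C/M$.

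Now condition on the hidden states of all samples and on all visible neurons outside $J_2$. This fixes every $h(\sigma^a)$. By Eq.~(\ref{hidden}), the remaining spins are independent, with means of size at most $wP\leqslant1/2$. The $W_i$ are then independent, with variances between $3V/4$ and $V$, and fourth central moments at most $CV^2$. H\"older's inequality gives $\E|W_i|\geqslant\frac12\E|W_i-\E W_i|\geqslant c\sqrt V$. By Chebyshev's inequality, except with a further probability $C/n_2$,
\[
\G(hy_\theta)\geqslant c\,wn_2\sqrt V\geqslant c\,n_2\sqrt{n_1/n_0}.
\]

Inserting the three bounds into Eq.~(\ref{gain}), we find that with probability at least $0.7$,
\[
\max_\theta L(\eta(\theta))-L(\xi)\geqslant n_0\big[\delta^{3/2}(c\gamma-C\gamma^{3/2})-C\delta^2\big]-C\sqrt{n_0}.
\]
Choose first $\gamma$ and then $\delta$ so that the bracket is positive. For large $\alpha$ and $n_0$, this gain exceeds the bound in Eq.~(\ref{near}). With probability at least $0.6$, every global maximizer therefore has $\eps>n/(2NP)$, which is of order $\alpha^{-2/s}$. This proves the first claim of Theorem 4.

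The upper bound in Eq.~(\ref{sharp}) is part of Theorem 2. If $P$ is not a power of two, then $s=r$, and we have just obtained the lower bound $c\alpha^{-2/r}$ for $P\geqslant5$ and $CN\leqslant M\leqslant cN^2$. In the remaining cases, namely $P=3$, $M\leqslant CN$ or $M\geqslant cN^2$, we have $\alpha^{-2/r}\leqslant C(\alpha^{-1}+M^{-1/r})$. Appendix~\ref{lower} covers these cases and also supplies the term $M^{-1/r}$.

\section{Optimal weight recovery by relabeling on held-out data}

The upper bound on the prediction error in Theorem 3 follows from Theorem 2. It remains to construct a rule with weight error at most $C(\alpha^{-1}+M^{-1/r})$. We need a test between two networks that still works when the teacher is only close to one of them.

\medskip\noindent\textbf{Lemma 5.} \textit{For binary $\zeta,\zeta'$ with $\chi=\eps(\zeta,\zeta')>0$, there is a function $\phi(\sigma)$ such that, for all binary $\xi$:}

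(i) \textit{$\E_\xi\phi^2\leqslant C\chi^{-r}$;}

(ii) \textit{$|\E_\xi\phi-\E_\zeta\phi|\leqslant C\eps(\xi,\zeta)/\chi$, and likewise with $\zeta'$ in place of $\zeta$;}

(iii) \textit{$|\E_\zeta\phi-\E_{\zeta'}\phi|\geqslant c$.}

\textit{Proof.} Apply the construction in the proof of Lemma 2(b) to $(\zeta,\zeta')$ with $\epsilon=\epsilon_0\chi$, where the constant $\epsilon_0\leqslant1$ is fixed below. We obtain a cell $t_0$, on which both matrices equal $+1$, and a set $\T$ of further large cells, on which their multisets of columns differ.

For $T\subset\T$ with $|T|\leqslant r$ and for $0\leqslant k\leqslant P$, consider the sets $S$ consisting of one site from each cell of $T$ and $k$ sites from $t_0$. Let $\phi_{T,k}$ be the average of $w^{-|S|}\sigma_S$ over these sets. We show that all these functions satisfy (i) and (ii), and that one of them satisfies (iii).

There are at least $c\epsilon^rN^{|S|}$ such sets, so $\|\phi_{T,k}\|_2^2\leqslant C\epsilon^{-r}$. A polynomial $\phi$ of degree $m$ satisfies Bonami's inequality $\|\phi\|_4\leqslant3^{m/2}\|\phi\|_2$~\cite{OD}. Together with Eq.~(\ref{tame}), this proves (i).

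By Eq.~(\ref{hidden}),
\begin{equation}\label{mom}
w^{-|S|}\E_\xi\sigma_S=\sum_\tau\pi_\xi(\tau)\prod_{i\in S}w^{-1}\tanh(w\,\xi_i\cdot\tau),
\end{equation}
and each factor in the product is at most $P$ in size. Replace $\xi$ by an equivalent matrix that differs from $\zeta$ in at most $NP\eps(\xi,\zeta)$ rows. Changing one row changes $\ln\pi_\xi$ by at most $C/N$. A uniformly chosen $S$ meets a changed row with probability at most $C\eps(\xi,\zeta)/\epsilon$. This proves (ii).

Suppose that (iii) failed for all $(T,k)$, however small $\epsilon_0$ and $c$, and however large $N_0$, were chosen. There would then be a sequence of pairs with $\epsilon_0\to0$ and $N\to\infty$, along which all the differences $\E_\zeta\phi_{T,k}-\E_{\zeta'}\phi_{T,k}$ tend to zero. Pass to a subsequence on which the rows $(\zeta_t,\zeta_t')$ of the large cells are fixed and their fractions converge. We denote the limits, some of which may vanish, again by $\rho_t$.

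The other cells have vanishing total fraction. Hence $\pi_\zeta$ converges to
\[
\pi(\tau)\propto\exp\Big[\frac{\beta^2}2\sum_t\rho_t(\zeta_t\cdot\tau)^2\Big],
\]
where the sum runs over $\T\cup\{t_0\}$. Similarly $\pi_{\zeta'}\to\pi'$. By Eq.~(\ref{mom}),
\begin{equation}\label{limit}
\sum_\tau\pi(\tau)(\one\cdot\tau)^k\prod_{t\in T}(\zeta_t\cdot\tau)=\sum_\tau\pi'(\tau)(\one\cdot\tau)^k\prod_{t\in T}(\zeta_t'\cdot\tau)\qquad(|T|\leqslant r,\ 0\leqslant k\leqslant P).
\end{equation}
Since $\one\cdot\tau$ takes only $P+1$ values, we may replace its power by the indicator of any one value.

The value $P$ selects $\tau=\one$. Taking $|T|\leqslant1$, we get $\pi(\one)=\pi'(\one)$, and $u_t\equiv\zeta_t\cdot\one=\zeta_t'\cdot\one$ for every large cell.

The value $P-2$ selects the states with a single $-1$. If it is at position $\mu$, then $\zeta_t\cdot\tau=u_t-2\zeta_t^\mu$, and
\[
\pi(\tau)=\pi(\one)\,\omega(\zeta^\mu),\qquad\omega(y)=\exp\Big[2\beta^2\sum_t\rho_t(1-u_ty_t)\Big],
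\]
with $y_{t_0}=1$. The same positive function $\omega$ serves for $\zeta'$, because the $u_t$ agree. Let $m(y)$ be the difference of the multiplicities of $y\in\{\pm1\}^\T$ among the columns of the two matrices. Equation (\ref{limit}) becomes
\[
\sum_ym(y)\,\omega(y)\prod_{t\in T}(u_t-2y_t)=0\qquad(|T|\leqslant r).
\]
These products span all polynomials of degree at most $r$ on $\{\pm1\}^\T$. Lemma 1 gives $m\omega=0$, so the two multisets agree. This contradiction proves (iii). $\square$\medskip

We now define the learning rule. We may assume $M\geqslant2N$, since otherwise the desired bound is trivial. Compute $\hat\xi$ from the first $\lceil M/2\rceil$ samples. The \textit{candidates} are the matrices with rows $\psi(\hat\xi_i)$, where $\psi$ runs over all maps of $\{\pm1\}^P$ to itself. Their number is bounded by a function of $P$. By Lemma 2(d) and Eq.~(\ref{tail}), the candidate $\zeta^*$ closest to the teacher satisfies
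\begin{equation}\label{list}
\E\,\eps(\xi,\zeta^*)\leqslant C\,\E\,d(\xi,\hat\xi)\leqslant C(\alpha^{-1}+M^{-1/2}).
\end{equation}

We select a candidate by a tournament in the manner of Birg\'e~\cite{Birge}. For each pair of inequivalent candidates, average the function $\phi$ of Lemma 5 over the remaining samples. The winner is the candidate whose expectation of $\phi$ is closer to this average, with ties broken arbitrarily. Let $\Theta(\zeta)$ be the largest distance $\eps$ from $\zeta$ to a candidate that beats it, or zero if there is none. The output $\tilde\xi$ minimizes $\Theta$. Unless $\tilde\xi$ and $\zeta^*$ are equivalent, one of them beats the other. In either case,
\[
\eps(\tilde\xi,\zeta^*)\leqslant\max\{\Theta(\tilde\xi),\Theta(\zeta^*)\}=\Theta(\zeta^*).
\]

Condition on the first half of the data, and consider a candidate at distance $\chi>0$ from $\zeta^*$. If $\chi\geqslant C\eps(\xi,\zeta^*)$, Lemma 5 and Chebyshev's inequality show that it beats $\zeta^*$ with probability at most $\min\{1,C/(M\chi^r)\}$. Its contribution to the mean of $\Theta(\zeta^*)$ is at most $\chi$ times this probability, hence at most $CM^{-1/r}$. Any closer candidate contributes at most $C\eps(\xi,\zeta^*)$. Summing over the candidates, and using Eq.~(\ref{list}) and $r\geqslant2$, we arrive at
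\[
\E\,\eps(\xi,\tilde\xi)\leqslant C(\alpha^{-1}+M^{-1/r}).
\]
This completes the proof of Theorem 3.

\end{document}
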